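\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\OT}{OT}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
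\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Long-horizon error rates of fitted value iteration\\ for bicausal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how the bias of fitted value iteration (FVI) for bicausal optimal transport depends on the batch size $B$ when the horizon is long. For smooth costs and smooth positive Markov kernels on the torus of dimension $d\ge 3$, the bias is $O(B^{-2/d})$ at every fixed horizon. We show that the long-run bias per period is governed instead by an exponent $\alpha_*\in[1,2]$, the critical order up to which the kernel contracts Wasserstein distances in some Finsler metric. When a generic chain is compared with itself under a quadratic cost, this bias is $B^{-\alpha_*/d+o(1)}$. Analogous rates hold for $d=1,2$. The same number is the best H\"older exponent of the value functions that is uniform in the horizon. It also determines the long-run price of the concentrability constraint and the leading constant of the entropic bias. Every exponent in $[1,2]$ occurs, even for analytic chains that forget their initial state in two steps.
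\end{abstract}

\section{Introduction}
Bicausal optimal transport (OT) compares two stochastic processes through couplings under which neither process anticipates the other. Its value obeys a dynamic programming (DP) equation with one classical OT problem per state and period \cite{backhoff2017}. Available numerical methods include adapted and nested Sinkhorn algorithms \cite{eckstein2024comp,pichler2022,engstrom2026} and policy gradients \cite{cao2026}. For Markov chains, the problem is closely tied to bisimulation metrics and is used as a loss for fitting one chain to another \cite{calo2026}.

Bayraktar and Han \cite{BH} introduced fitted value iteration (FVI) for this problem. At each sampled state, FVI draws $B$ successors from each marginal and solves the empirical OT problem. It then regresses the results on the state. The attraction of the method is the long horizon, and the experiments in \cite{BH} keep $B=50$ while the horizon $T$ grows to $40$. The accompanying theory is for a fixed horizon. It shows that the Bellman operator preserves H\"older continuity of order at most one, with constants that are enlarged at each backward step. This suggests a question which, to our knowledge, has not been considered. How much smoothness do the value functions keep as $T\to\infty$, and what bias per period does a batch of size $B$ then produce?

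In the static problem, such rates are read off the cost. For $d\ge5$, empirical OT has error $O(B^{-\alpha/d})$ for costs of H\"older order $\alpha\le2$, and this is sharp \cite{manole2024}. The entropic bias is at most about $\frac d2\varepsilon\ln(1/\varepsilon)$ for smooth costs, and at most about twice that for Lipschitz costs \cite{carlier2023,eckstein2024rates}. Within DP, the cost of each step includes the next value function. One might therefore expect the exponent $\alpha=2$ whenever the data are smooth and the chains mix quickly. We show that this is true at each fixed horizon and false in the long run.

We attach to each smooth positive kernel on the torus a critical exponent $\alpha_*\in[1,2]$. Theorem \ref{thm:reg} shows that for smooth data the value functions always have Lipschitz gradients. It also gives a necessary and sufficient condition for a H\"older class to be preserved with constants independent of $T$. Theorem \ref{thm:upper} converts this into error bounds, linear in $T$, for the three approximations that appear in \cite{BH}: finite batches, the concentrability constraint, and entropic regularization. Theorem \ref{thm:lower} and Corollary \ref{cor:sharp} show that $\alpha_*$ is the exact exponent in all three when a chain is compared with itself. The condition needed for this holds for generic kernels (Proposition \ref{prop:generic}). At a fixed horizon we obtain the sharp rate $C^{-2/(d(T-1))}$ in the concentrability coefficient $C$, which answers a question of \cite[Section 3.1]{BH} for smooth Markov data.

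The effect is not caused by slow mixing. Under the transition density $1+a\cos 2\pi(u-2x)$ on the circle, the chain is exactly uniform after two steps. Yet its exponent passes through all of $[1,2]$ as $a$ moves from $\sqrt7/4$ to $\pi/4$ (Proposition \ref{prop:example}). For $a\ge\pi/4$ and an analytic cost, the bias of FVI has order $1/B$ for fixed $T$, and order $T/\sqrt B$ once $T$ exceeds a multiple of $\ln B$.

Several ingredients have earlier sources. Wasserstein contraction of kernels is the coarse curvature of Ollivier \cite{ollivier2009}. V\"ollering \cite{vollering2017} studies distances that a kernel contracts by an exact factor, and Monmarch\'e \cite{monmarche2023} uses weighted costs to obtain $W_2$ contraction of diffusions. Our operator $\cL_\alpha$ pulls a Wasserstein metric back through a kernel, as Gigli and Mantegazza \cite{gigli2014} do for the heat kernel. Its dual formula is an infinitesimal relative of Kuwada's duality \cite{kuwada2010}. Power laws whose exponent is the zero of a moment Lyapunov function go back to Kesten \cite{kesten1973} and, for the two-point motion of a given stochastic flow, to Baxendale and Stroock \cite{baxendale1988}. In our problem no flow is given, and the lower bounds must hold against every bicausal coupling. Finally, the use of centered perturbations to cancel first-order terms follows Eckstein and Nutz \cite{eckstein2024rates}.

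Sections \ref{sec:notation} and \ref{sec:bic} fix the setting, and Section \ref{sec:FVI} describes the three approximations. Section \ref{sec:rates} states the regularity theorem and the error rates. Section \ref{sec:kernels} verifies the condition behind the lower bounds and computes an example. Proofs and auxiliary results are collected in the Appendix.

\subsection{Notation and preliminaries}\label{sec:notation}
Let $\cX=\R^d/\mathbb Z^d$, with geodesic distance $\rho$ and uniform measure $\lambda$. A state is a pair $s=(x,y)\in\cS:=\cX\times\cX$, and $\rho(s):=\rho(x,y)$. Vectors are added to points modulo one. We write $\Pi(m,m')$ for the couplings of two measures, $W_p$ for the Wasserstein distance, $\KL$ for the Kullback--Leibler divergence, and $\TV(m,m')=\sup_A|m(A)-m'(A)|$.

For a function $f$, set $\osc f=\sup f-\inf f$ and let $[f]_1$ be its Lipschitz constant. For $\alpha\in(1,2]$, let $[f]_\alpha$ be the sum of $[f]_1$ and the $(\alpha-1)$-H\"older constant of $\nabla f$. The class $\cH^\alpha$ consists of the functions with $[f]_\alpha<\infty$. Our quadratic cost is the squared chordal distance
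\[
c_0(x,y):=\sum_{i=1}^d\sin^2\pi(x_i-y_i).
\]
It is analytic and comparable to $\rho^2$. As it is the squared norm of a smooth map, $c_0^{\alpha/2}\in\cH^\alpha$. For $B\ge2$, the matching scale is
\[
h_B:=B^{-1/2}\ \ (d=1),\qquad h_B:=\sqrt{(\ln B)/B}\ \ (d=2),\qquad h_B:=B^{-1/d}\ \ (d\ge3).
\]

A {\it smooth kernel} is a Markov kernel $P_x(du)=p(x,u)\,du$ on $\cX$ with $p\in\cC^\infty(\cX\times\cX)$ and $p>0$. We write $P\phi(x)=\int\phi\,dP_x$. The letter $K$ denotes a positive constant that can change between occurrences. It may depend on the kernels, the cost, the dimension, and the exponents under discussion. It never depends on the state, the horizon, or the approximation parameters $B$, $C$, $R$, $\varepsilon$.

\subsection{Bicausal optimal transport}\label{sec:bic}
Throughout, $P$ and $Q$ are smooth kernels and $c:\cS\to\R$ is Lipschitz. Given $s_0=(x_0,y_0)$, let $\mu$ and $\nu$ be the laws of the chains $x_{1:T}$ and $y_{1:T}$ with kernels $P$ and $Q$. A coupling $\pi$ of $\mu$ and $\nu$ is bicausal if and only if, for each $t<T$, the conditional law of $s_{t+1}$ given $s_{0:t}$ lies in $\Pi(P_{x_t},Q_{y_t})$ \cite[Proposition 5.1]{backhoff2017}. Let $\Pi_{bc}$ be the set of these couplings, and define
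\[
J_T(s_0;\pi):=\E_\pi\sum_{t=1}^Tc(s_t),\qquad V_T(s_0):=\inf_{\pi\in\Pi_{bc}}J_T(s_0;\pi).
\]
The subscript of $V$ counts the remaining periods. The DP principle \cite[Proposition 5.2]{backhoff2017} reads
\begin{equation}\label{eq:DP}
V_0=0,\qquad V_{n+1}=\cT[c+V_n],\qquad \cT[f](x,y):=\min_{\pi\in\Pi(P_x,Q_y)}\int f\,d\pi .
\end{equation}

\section{Fitted value iteration}\label{sec:FVI}
\subsection{The bias of a finite batch}
Let $\hat P_x$ and $\hat Q_y$ be the empirical measures of independent samples of size $B$ from $P_x$ and $Q_y$. Substituting them into \eqref{eq:DP} gives the empirical Bellman operator $\widehat\cT_B$. Starting from $\hat f_0=0$, FVI obtains $\hat f_{n+1}$ by a least-squares fit to the values of $\widehat\cT_B[c+\hat f_n]$ at sampled states. The regression function is the mean of these targets. We therefore set
\[
\cT_B[f]:=\E\,\widehat\cT_B[f],\qquad V^B_0:=0,\qquad V^B_{n+1}:=\cT_B[c+V^B_n].
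\]
The operator $\cT_B$ is monotone and commutes with the addition of constants. Hence
\[
\|\hat f_T-V^B_T\|_\infty\le\sum_{n=0}^{T-1}\big\|\hat f_{n+1}-\cT_B[c+\hat f_n]\big\|_\infty .
\]
Thus $V_T^B$ is the output of FVI when each regression is exact. We call $V^B_T-V_T$ the {\it bias} of FVI. It is the error that remains when the function class and the number of sampled states cease to be a limitation.

\subsection{Concentrability and entropic regularization}
The guarantees in \cite{BH} compare FVI with the best coupling of concentrability $C$ relative to a sampling distribution $\beta$. We take $\beta=\mu\otimes\nu$, as in the experiments there. For $T\ge2$ and $C\ge1$, the benchmark is
\[
V^{\chi}_T(s_0;C):=\inf\Big\{J_T(s_0;\pi):\ \pi\in\Pi_{bc},\ \int\Big(\frac{d\pi_{1:t}}{d\beta_{1:t}}\Big)^2d\beta_{1:t}\le C\ \text{ for }1\le t\le T-1\Big\},
\]
where $\pi_{1:t}$ is the law of $s_{1:t}$. We write $C=R^{T-1}$, so that $R\ge1$ is the concentrability per period. For $\varepsilon\in(0,1]$, the entropic value is
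\[
V^{\rm ent}_T(s_0;\varepsilon):=\inf_{\pi\in\Pi_{bc}}\big\{J_T(s_0;\pi)+\varepsilon\KL(\pi\|\beta)\big\}.
\]
By the chain rule, it is also the result of iterating the entropic Bellman operator of \cite{BH}.

\section{Long-horizon error rates}\label{sec:rates}
\subsection{The critical exponent and regularity of value functions}
If $x$ moves with velocity $v\in\R^d$, the mass of $P_x$ can be carried along by any smooth vector field $w$ on $\cX$ that solves the continuity equation
\begin{equation}\label{eq:cont}
\dv_u\big(p(x,u)w(u)\big)=-v\cdot\nabla_xp(x,u).
\end{equation}
Let $\cW(x,v)$ be the set of these fields. Each describes a coupling that turns a small gap $v$ at $x$ into a gap $w(u)$ at the next position $u$. We measure gaps with a {\it Finsler metric}, by which we mean a continuous function $F:\cX\times\R^d\to[0,\infty)$ such that every $F(x,\cdot)$ is a norm.

\begin{definition}\label{def:exp}
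For $\alpha\in(1,2]$ and a Finsler metric $F$, let
\begin{align*}
\cL_\alpha F(x,v)&:=\inf_{w\in\cW(x,v)}\Big(\int F(u,w(u))^\alpha P_x(du)\Big)^{1/\alpha},\\
r_P(\alpha)&:=\inf\{\theta>0:\ \cL_\alpha F\le\theta F\text{ for some Finsler metric }F\}.
\end{align*}
An order $\alpha\in[1,2]$ is admissible for $P$ if $\alpha=1$ or $r_P(\alpha)<1$. The critical exponent $\alpha_*=\alpha_*(P)$ is the supremum of the admissible orders.
\end{definition}

By Jensen's inequality, $r_P$ is nondecreasing, so all orders in $[1,\alpha_*)$ are admissible. The number $\alpha\ln r_P(\alpha)$ plays the role of a moment Lyapunov exponent, minimized over couplings.

\begin{theorem}\label{thm:reg}
Let $\alpha\in[1,2]$.
\begin{itemize}
\item[(a)] Suppose $c\in\cH^\alpha$. Then $[V_T]_\alpha\le K^T$. If $\alpha$ is admissible for both $P$ and $Q$, then $\sup_T[V_T]_\alpha<\infty$.
\item[(b)] Suppose $\alpha$ is not admissible for $P$. Then $\sup_T[V_T]_\alpha=\infty$ for $Q=P$ and $c=c_0^{\alpha/2}$.
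\end{itemize}
\end{theorem}

Part (a) assumes neither a twist condition nor uniqueness of optimal couplings. A minimum over controls usually has kinks. They are absent here because $\cT[f]$ is at once a minimum over couplings and a maximum over potentials, and these two formulas bound its second differences from opposite sides.

\subsection{Upper bounds}
\begin{theorem}\label{thm:upper}
Suppose $\alpha\in[1,2]$ is admissible for $P$ and $Q$, and $c\in\cH^\alpha$. For every initial state and every $T\ge2$,
\begin{align*}
0\le V^B_T(s_0)-V_T(s_0)&\le KT\,h_B^\alpha,\\
0\le V^\chi_T(s_0;R^{T-1})-V_T(s_0)&\le KT\,R^{-\alpha/d},\\
0\le V^{\rm ent}_T(s_0;\varepsilon)-V_T(s_0)&\le T\Big(\frac d\alpha\,\varepsilon\ln\frac1\varepsilon+K\varepsilon\Big).
\end{align*}
Without admissibility, the same bounds hold with $K^T$ in place of $K$.
\end{theorem}

The first bound involves no concentrability coefficient. Since $\alpha=1$ is always admissible, a batch size independent of $T$ achieves any prescribed bias per period. For smooth costs and a fixed horizon, one may always take $\alpha=2$.

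\subsection{Lower bounds}
We now compare a chain with itself. Started on the diagonal, the two copies can move together at no cost. Each of our approximations separates them slightly at every step. To show that these small gaps are expensive, we need a metric in which no coupling can keep them from growing. For $\gamma\in(1,2]$, we say that $P$ {\it expands at order $\gamma$} if
\begin{equation}\label{eq:expand}
\cL_\gamma F\ge\Theta F\quad\text{for some Finsler metric $F$ and some }\Theta>1 .
\end{equation}
This implies $r_P(\gamma)\ge\Theta$. Indeed, if $\cL_\gamma F'\le\theta F'$ and $M=\max_{v\ne0}F/F'$, then $\Theta F\le\cL_\gamma F\le M\theta F'$, so $\Theta\le\theta$.

The converse is less direct, since contraction might fail in some directions only. The next assumption excludes this. For $\psi\in\cC^1(\cX)$, let $\cA_P(\psi)$ be the set of functions obtained from $\psi$ and the constants by finitely many sums, products, and applications of $P$.

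\begin{assumption}\label{assum:factor}
For every nonconstant $\psi\in\cC^\infty(\cX)$ and every $x\in\cX$, the vectors $\nabla g(x)$, $g\in\cA_P(\psi)$, span $\R^d$.
\end{assumption}

Informally, no smooth partial observation of the chain is itself a Markov chain. We show in Section \ref{sec:generic} that this is the generic situation.

\begin{proposition}\label{prop:dichotomy}
Under Assumption \ref{assum:factor}, $P$ expands at every order $\gamma\in(\alpha_*,2]$.
\end{proposition}

Expansion forces a gap of size $\rho$ to cost at least a multiple of $\rho^\gamma$ in the following periods, although its immediate cost is only of order $\rho^2$.

\begin{lemma}\label{lem:amplify}
Let $Q=P$ and $c=c_0$, and suppose $P$ expands at order $\gamma$. There is $\theta\in(0,1)$ such that, for all $s_0$, all $\pi\in\Pi_{bc}$, and all integers $t,m\ge0$ with $t+m\le T$,
\[
\E_\pi\,\rho(s_t)^\gamma\le K\theta^m+K\sum_{k=0}^{m-1}\theta^k\,\E_\pi\,c_0(s_{t+k}).
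\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $Q=P$, $c=c_0$, and $x_0=y_0$, so that $V_T(s_0)=0$. If $P$ expands at order $\gamma$, then
\begin{itemize}
\item[(a)] $V^B_T(s_0)\ge T\,h_B^\gamma/K$ whenever $T\ge K\ln B$;
\item[(b)] $\liminf_{T\to\infty}V^\chi_T(s_0;R^{T-1})/T\ge R^{-\gamma/d}/K$;
\item[(c)] $\liminf_{T\to\infty}V^{\rm ent}_T(s_0;\varepsilon)/T\ge\frac d\gamma\,\varepsilon\ln\frac1\varepsilon-K\varepsilon$;
\item[(d)] $\sup_T[V_T]_\alpha=\infty$ for every $\alpha\in(\gamma,2]$.
\end{itemize}
With $\gamma=2$, the bounds (a)--(c) hold for every smooth kernel and every $T\ge2$, without passing to the limit.
\end{theorem}

Apply Theorems \ref{thm:reg} and \ref{thm:upper} with admissible orders tending to $\alpha_*$, and Theorem \ref{thm:lower} with $\gamma\downarrow\alpha_*$, or with $\gamma=2$ if $\alpha_*=2$. This gives our main conclusion.

\begin{corollary}\label{cor:sharp}
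Let $Q=P$, $c=c_0$, and $x_0=y_0$. Suppose $P$ expands at every order in $(\alpha_*,2]$, as is the case under Assumption \ref{assum:factor}. Then $\alpha_*$ is the supremum of the orders $\alpha\in[1,2]$ with $\sup_T[V_T]_\alpha<\infty$. Moreover, as $B\to\infty$, $R\to\infty$, and $\varepsilon\to0$, the errors per period behave as follows:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Error at $s_0$ & $T\ge2$ fixed & after $T\to\infty$\\
\hline
$(V^B_T-V_T)/T$ & $\asymp h_B^2$ & $h_B^{\alpha_*+o(1)}$\\
$(V^\chi_T-V_T)/T$ & $\asymp R^{-2/d}$ & $R^{-\alpha_*/d+o(1)}$\\
$(V^{\rm ent}_T-V_T)/T$ & $\sim\frac d2\,\varepsilon\ln\frac1\varepsilon$ & $\sim\frac d{\alpha_*}\,\varepsilon\ln\frac1\varepsilon$\\
\hline
\end{tabular}
\end{center}
The last column applies to both the upper and the lower limit in $T$.
\end{corollary}

\section{Kernels with a sharp exponent}\label{sec:kernels}
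In this section we show that Corollary \ref{cor:sharp} covers generic kernels, and that exponents below two occur on open sets of kernels. Smooth kernels carry the $\cC^\infty$ topology of their densities, in which they form a Baire space.

\subsection{Generic kernels}\label{sec:generic}
\begin{proposition}\label{prop:generic}
In every dimension, the kernels satisfying Assumption \ref{assum:factor} contain a dense $G_\delta$ set.
\end{proposition}

\subsection{An explicit family}
For $a\in(0,1)$, let $q_a(u)=1+a\cos2\pi u$, and let $P^a$ be the kernel with density
\[
p(x,u)=\prod_{i=1}^dq_a(u_i-2x_i).
\]
This is the autoregression $x_{t+1}=2x_t+\xi_{t+1}$ modulo one, with independent noise coordinates of density $q_a$. Orthogonality of the Fourier modes gives $\int p(x,u)p(u,u')\,du=1$, so $x_{t+2}$ is uniform and independent of $x_t$. The even functions form an invariant algebra, so Assumption \ref{assum:factor} fails, but \eqref{eq:expand} can be checked directly. For $\alpha\in[1,2]$, define
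\[
\kappa_a(\alpha):=\min_{b\in\R}\Big(\int_0^1\Big|1-\frac b{q_a(u)}\Big|^\alpha q_a(u)\,du\Big)^{1/\alpha}.
\]

\begin{proposition}\label{prop:example}
In every dimension, the following statements hold.
\begin{itemize}
\item[(a)] $r_{P^a}(\alpha)=2\kappa_a(\alpha)$ for $\alpha\in(1,2]$, and $P^a$ expands at every order in $(\alpha_*,2]$.
\item[(b)] $\alpha_*=2$ if $a\le\sqrt7/4$, and $\alpha_*=1$ if $a\ge\pi/4$. In between, $\alpha_*$ is the unique root of $2\kappa_a(\alpha)=1$, and it takes every value in $(1,2)$.
\item[(c)] The map $P\mapsto\alpha_*(P)$ is continuous at each $P^a$.
\end{itemize}
\end{proposition}

By Propositions \ref{prop:generic} and \ref{prop:example}, every open subinterval of $[1,2]$ contains the exponents of a nonempty open set of kernels, and Corollary \ref{cor:sharp} applies to a generic member of that set. For $a\ge\pi/4$, Theorems \ref{thm:upper} and \ref{thm:lower} place the long-horizon bias between $Th_B^{\gamma}/K$, for any $\gamma>1$, and $KTh_B$. This is the precise meaning of the order $T/\sqrt B$ quoted in the Introduction for $d=1$: the exponent of $B$ is exact up to $o(1)$.

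\section{Concluding remarks}
At long horizons, the accuracy of FVI depends on how well a non-anticipative coupling can control small gaps. For $d\ge3$ and the problem in Corollary \ref{cor:sharp}, a bias of $\delta$ per period needs a batch of size about $\delta^{-d/2}$ at a fixed horizon, and $\delta^{-d/\alpha_*+o(1)}$ in the long run. The required batch size can thus be squared, with no warning from the smoothness of the data or from the mixing time.

The upper bounds apply to all pairs of smooth kernels, while the lower bounds concern $Q=P$. They show that the exponent cannot be improved in general, but a particular pair with $Q\ne P$ may behave better. They also concern the three approximations of Section \ref{sec:FVI}, and not every estimator of $V_T$. We do not know whether Assumption \ref{assum:factor} can be dropped from Proposition \ref{prop:dichotomy}, or whether the $o(1)$ terms in Corollary \ref{cor:sharp} can be removed. Unbounded state spaces are not treated here.

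\appendix

\section{Proofs of results in Section \ref{sec:rates}}
We begin with three lemmas on $\cL_\alpha$. For a Finsler metric $F$, let $\|F\|=\max_{x,|v|=1}F(x,v)$, and let $F^*(x,\cdot)$ be the dual norm of $F(x,\cdot)$. We abbreviate the function $u\mapsto F(u,w(u))$ by $F(w)$, write $\|\cdot\|_{\alpha,x}$ for the norm of $L^\alpha(P_x)$, and set $\alpha'=\alpha/(\alpha-1)$. The operator $\cL_\alpha$ is monotone and positively homogeneous in $F$, and nondecreasing in $\alpha$.

\begin{lemma}\label{lem:basic}
Let $\alpha\in(1,2]$ and let $F$ be a Finsler metric.
\begin{itemize}
\item[(1)] Each $\cL_\alpha F(x,\cdot)$ is a seminorm. On $\{|v|=1\}$, the function $\cL_\alpha F$ is bounded by $K_0\|F\|$ and is $K_0\|F\|$-Lipschitz in $(x,v)$, where $K_0$ does not depend on $F$. It depends continuously on $P$, uniformly on this set.
\item[(2)] Suppose $\cL_\alpha F<\theta F$ on $\{|v|=1\}$. There is $K$ such that each $\cW(x,v)$ contains a field with $\|F(w)\|_{\alpha,x}\le\theta F(x,v)$ and $\|w\|_{\cC^1}\le K|v|$.
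\item[(3)] We have
\[
\cL_\alpha F(x,v)=\max\big\{v\cdot\nabla P\phi(x):\ \phi\in W^{1,\alpha'}(\cX),\ \|F^*(\nabla\phi)\|_{\alpha',x}\le1\big\},
\]
and the supremum over smooth $\phi$ has the same value.
\end{itemize}
\end{lemma}
\begin{proof}
The right side of \eqref{eq:cont} has integral zero in $u$. Hence $j_{x,v}:=-\nabla\Delta^{-1}(v\cdot\nabla_xp(x,\cdot))$ is well defined, smooth in all variables, and linear in $v$. The elements of $\cW(x,v)$ are the fields $(j_{x,v}+\zeta)/p(x,\cdot)$ with $\zeta$ smooth and divergence free. Thus
\begin{equation}\label{eq:flux}
\cL_\alpha F(x,v)=\inf_\zeta\Big(\int F(j_{x,v}+\zeta)^\alpha\,p(x,u)^{1-\alpha}\,du\Big)^{1/\alpha}.
\end{equation}
This is a seminorm in $v$, and $\zeta=0$ gives the upper bound. Using the same $\zeta$ at two points with $|v|=|v'|=1$, we get
\[
\cL_\alpha F(x',v')\le(1+K\rho(x,x'))\,\cL_\alpha F(x,v)+K\|F\|\big(\rho(x,x')+|v-v'|\big).
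\]
This gives the Lipschitz bound. The same comparison for two nearby densities gives continuity in $P$.

For (2), at each $(x,v)$ with $|v|=1$, choose $\zeta$ for which the expression in \eqref{eq:flux} is below $\theta F(x,v)$. The same $\zeta$ works in a neighborhood, so finitely many choices suffice. Other $v$ are handled by scaling.

For (3), note that $\cL_\alpha F(x,v)$ is the distance from $j_{x,v}/p(x,\cdot)$ to the subspace $\{\zeta/p(x,\cdot)\}$ in the norm $\|F(\cdot)\|_{\alpha,x}$. By the Hahn--Banach theorem, it is the maximum of $\int\xi\cdot j_{x,v}\,du$ over fields with $\|F^*(\xi)\|_{\alpha',x}\le1$ and $\int\xi\cdot\zeta\,du=0$ for all $\zeta$. By Fourier expansion, the last condition means that $\xi=\nabla\phi$ with $\phi\in W^{1,\alpha'}$. Integration by parts gives $\int\nabla\phi\cdot j_{x,v}\,du=v\cdot\nabla P\phi(x)$. Finally, smooth functions are dense in $W^{1,\alpha'}$.
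\end{proof}

The next lemma shows that arbitrary couplings, including those with rare long jumps, do no better than smooth vector fields.

\begin{lemma}\label{lem:linear}
Let $Q=P$ and $\alpha\in(1,2]$, and let $F$ be a Finsler metric. Suppose $\Psi:\cS\to[0,\infty)$ is continuous, positive off the diagonal, and satisfies $\Psi(x,x+v)\ge F(x,v)^\alpha$ for all $x$ and all $v$ in a fixed neighborhood of zero. Then, uniformly in $x$ as $v\to0$,
\[
\cT[\Psi](x,x+v)^{1/\alpha}\ge\cL_\alpha F(x,v)-o(|v|).
\]
\end{lemma}
\begin{proof}
Fix $\delta>0$. By Lemma \ref{lem:basic}(3), for each $x$ and each unit vector $e$ there is a smooth $\phi$ with
\[
\|F^*(\nabla\phi)\|_{\alpha',x}<1,\qquad e\cdot\nabla P\phi(x)>\cL_\alpha F(x,e)-\delta .
\]
Both conditions are open in $(x,e)$, so finitely many functions $\phi$ suffice. For each of them and all $u,u'\in\cX$,
\[
\phi(u')-\phi(u)\le F^*(u,\nabla\phi(u))\,\Psi(u,u')^{1/\alpha}+K_\delta\Psi(u,u').
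\]
Near the diagonal this is Taylor's formula, since $\rho^2\le K\Psi$ there. Away from the diagonal, $\Psi$ is bounded below.

Let $\ell=\cT[\Psi](x,x+v)^{1/\alpha}$, and take the function $\phi$ attached to $(x,v/|v|)$. Integrate the last display against an optimal coupling and use H\"older's inequality:
\[
\cL_\alpha F(x,v)-\delta|v|-K_\delta|v|^2\le P\phi(x+v)-P\phi(x)\le\ell+K_\delta\ell^\alpha .
\]
There is nothing to prove if $\ell\ge\cL_\alpha F(x,v)$. Otherwise $\ell\le K|v|$, so $\ell^\alpha=o(|v|)$ because $\alpha>1$. As $\delta$ is arbitrary, the claim follows.
\end{proof}

The third lemma uses the classical perturbation argument of Krein and Rutman \cite{krein1948}.

\begin{lemma}\label{lem:eigen}
Suppose $\alpha\in(1,2]$ and $r_P(\alpha)\ge1$. For each $\eta\in(0,1)$ there are a Finsler metric $F_\eta$ with $\|F_\eta\|=1$ and a number $\theta_\eta\in[1,K_0+1]$ such that
\begin{equation}\label{eq:eigen}
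\cL_\alpha F_\eta(x,v)+\eta|v|=\theta_\eta F_\eta(x,v).
\end{equation}
The functions $F_\eta$ are Lipschitz on $\{|v|=1\}$, uniformly in $\eta$.
\end{lemma}
\begin{proof}
The Finsler metrics with $\eta|v|/(K_0+1)\le F(x,v)\le|v|$ form a closed convex set of continuous functions on $\{|v|=1\}$. By Lemma \ref{lem:basic}(1), the map
\[
F\mapsto\frac{\cL_\alpha F+\eta|\cdot|}{\|\cL_\alpha F+\eta|\cdot|\|}
\]
sends this set into an equi-Lipschitz subset of itself. The map is continuous, since inequalities $(1-\delta)F\le F'\le(1+\delta)F$ are preserved by $\cL_\alpha$. Schauder's theorem gives \eqref{eq:eigen} with $\|F_\eta\|=1$ and $\theta_\eta\le K_0+1$. By Definition \ref{def:exp}, $\theta_\eta\ge r_P(\alpha)\ge1$. The uniform Lipschitz bound now follows from \eqref{eq:eigen} and Lemma \ref{lem:basic}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
(a) We first treat $\alpha=1$. With $p_0=\min p>0$, we have $\TV(P_x,P_{x'})\le\min\{1-p_0,K\rho(x,x')\}$. In the notation of Lemma \ref{lem:TV}, it follows that
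\[
\omega_1(V_{n+1})\le(1-p_0)\big(\omega_1(c)+\omega_1(V_n)\big),
\]
and similarly in the second variable. Hence $\osc(c+V_n)\le K$ for all $n$. A second application of Lemma \ref{lem:TV} gives $[V_n]_1\le K$.

Now let $\alpha>1$. For $z=(v,v')\in\R^{2d}$, write $\delta^2f(s,z)=f(s+z)+f(s-z)-2f(s)$. By Lemma \ref{lem:zygmund}, it suffices to bound $|\delta^2V_n(s,z)|/|z|^\alpha$. Put $f=c+V_n$ and fix $s=(x,y)$.

For the lower bound, take optimal Kantorovich potentials $\phi,\psi$ for $\cT[f](s)$ that are conjugate to each other \cite[Theorem 5.10]{villani2009}. Their oscillations are at most $\osc f\le K$. The function $(x',y')\mapsto P\phi(x')+Q\psi(y')$ lies below $\cT[f]$ and touches it at $s$. Its oscillation and second derivatives are bounded by $K$. Therefore
\[
\delta^2V_{n+1}(s,z)\ge-K\min\{|z|^2,1\}\ge-K|z|^\alpha .
\]

For the upper bound, choose $\theta$ and Finsler metrics $F$ and $F'$ such that Lemma \ref{lem:basic}(2) applies to $(P,F)$ and to $(Q,F')$. This is always possible, and under admissibility we can take $\theta<1$. The function $\Gamma(s,z):=F(x,v)^\alpha+F'(y,v')^\alpha$ is comparable to $|z|^\alpha$. Let $A(f)$ be the least nonnegative constant with $\delta^2f\le A(f)\Gamma$ everywhere. Then $A(c)<\infty$.

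Let $w$ and $w'$ be the fields given by Lemma \ref{lem:basic}(2) for $(P,x,v)$ and $(Q,y,v')$. For small $|v|$, the maps $\mathrm{id}\pm w$ are diffeomorphisms of $\cX$, and \eqref{eq:cont} yields
\begin{align*}
p(x\pm v,u\pm w(u))\det(I\pm Dw(u))&=p(x,u)\pm\big(v\cdot\nabla_xp+\dv_u(pw)\big)(x,u)+O(|v|^2)\\
&=p(x,u)+O(|v|^2).
\end{align*}
By a change of variables, $\TV\big((\mathrm{id}\pm w)_\#P_x,P_{x\pm v}\big)\le K\min\{|v|^2,1\}$. This bound is trivial when $|v|$ is not small. The same holds for $Q$.

Let $\pi$ be optimal for $\cT[f](s)$ and let $Z(u,u')=(w(u),w'(u'))$. Push $\pi$ forward by $\mathrm{id}\pm Z$, and correct the marginals with Lemma \ref{lem:TV}. This gives
\[
\cT[f](s\pm z)\le\int f(\sigma\pm Z(\sigma))\,\pi(d\sigma)+K\min\{|z|^2,1\}.
\]
Adding the two inequalities and subtracting $2\int f\,d\pi$, we obtain
\[
\delta^2V_{n+1}(s,z)\le A(f)\int\Gamma(\sigma,Z(\sigma))\,\pi(d\sigma)+K|z|^\alpha\le\big(\theta^\alpha A(f)+K\big)\Gamma(s,z).
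\]
Thus $A(V_{n+1})\le\theta^\alpha(A(c)+A(V_n))+K$. This sequence grows at most geometrically, and it is bounded if $\theta<1$.

(b) Here $\alpha>1$ and $r_P(\alpha)\ge1$. Suppose $\sup_T[V_T]_\alpha<\infty$. Each $V_T$ is nonnegative and vanishes on the diagonal, so its gradient vanishes there too. Hence $V_T\le K\rho^\alpha\le Kc$. The $V_T$ are nondecreasing in $T$ and equi-Lipschitz, so they converge uniformly to a function with $V_\infty=\cT[c+V_\infty]$. Then $\Psi:=c+V_\infty$ is comparable to $\rho^\alpha$, and $\cT[\Psi]=V_\infty\le\vartheta^\alpha\Psi$ for some $\vartheta<1$.

With $F_\eta$ from Lemma \ref{lem:eigen}, define
\[
M_\eta:=\limsup_{v\to0}\ \sup_x\frac{F_\eta(x,v)}{\Psi(x,x+v)^{1/\alpha}} .
\]
Since $\|F_\eta\|=1$, we have $1/K\le M_\eta\le K$, with $K$ independent of $\eta$. For $M>M_\eta$, Lemma \ref{lem:linear} applies to $\Psi$ and $F_\eta/M$. Together with \eqref{eq:eigen}, it gives
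\[
F_\eta(x,v)-\eta|v|\le\cL_\alpha F_\eta(x,v)\le M\vartheta\,\Psi(x,x+v)^{1/\alpha}+o(|v|).
\]
Divide by $\Psi^{1/\alpha}$, let $v\to0$, and then let $M\downarrow M_\eta$. We get $(1-\vartheta)M_\eta\le K\eta$, which is impossible for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $H=\max_{n<T}[c+V_n]_\alpha$. By Theorem \ref{thm:reg}, $H\le K$ under admissibility and $H\le K^T$ in general. Fix $n<T$ and $s=(x,y)$, and put $f=c+V_n$.

Let $\Phi=(\Phi_x,\Phi'_y)$, where the two maps are given by Lemma \ref{lem:moser} for $P$ and $Q$. Then $g=f\circ\Phi$ satisfies $[g]_\alpha\le KH$. Choose $U=(U_1,U_2)$ with uniform marginals such that the law of $\Phi(U)$ is optimal for $\cT[f](s)$. If $D$ is a random vector in $\R^{2d}$ with $\E[D\,|\,U]=0$, then
\begin{equation}\label{eq:centered}
\E\,g(U+D)\le\cT[f](s)+KH\,\E|D|^\alpha .
\end{equation}
This is Taylor's formula for $\alpha>1$ and the Lipschitz bound for $\alpha=1$. We use two choices of $D$.

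For the batch bias, let $\xi=(\xi_1,\dots,\xi_B)$ be an i.i.d.\ uniform sample. Let $u\mapsto u+e_\xi(u)$ be the $W_2$-optimal map from $\lambda$ to its empirical measure, where $e_\xi(u)\in\R^d$ is a shortest displacement. Take $\tau$ uniform on $\cX$ and $\sigma$ uniform on $\{-1,1\}$, with $\xi,\tau,\sigma$ independent, and set
\[
e(u):=\sigma\,e_\xi(\sigma(u-\tau)).
\]
Given $(\xi,\tau,\sigma)$, the map $\mathrm{id}+e$ sends $\lambda$ to the empirical measure of the points $\tau+\sigma\xi_i$. These points are again i.i.d.\ uniform. For fixed $u$, the point $\sigma(u-\tau)$ is uniform and independent of $(\xi,\sigma)$. Hence $\E\,e(u)=0$, and $\E|e(u)|^2\le Kh_B^2$ by Lemma \ref{lem:matching}.

Let $e'$ be an independent copy of $e$, with both independent of $U$, and put $D=(e(U_1),e'(U_2))$. Given the variables that define $e$ and $e'$, the law of $\Phi(U+D)$ couples two empirical measures. These have the joint distribution of $(\hat P_x,\hat Q_y)$. So \eqref{eq:centered} gives
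\[
\cT_B[c+V_n]\le V_{n+1}+KHh_B^\alpha .
\]
The mean of an optimal empirical plan lies in $\Pi(P_x,Q_y)$, as observed in the minibatch literature \cite{fatras2020,boite2026}. Hence $\cT\le\cT_B$. Both operators are monotone and commute with constants, so induction gives $0\le V^B_n-V_n\le nKHh_B^\alpha$ for $n\le T$.

For the other two bounds, let $h\in(0,1]$ and $D=(0,hZ)$, with $Z$ uniform on $[-\frac12,\frac12)^d$ and independent of $U$. Then $U+D$ has uniform marginals and density at most $h^{-d}$. Thus the law of $\Phi(U+D)$ belongs to $\Pi(P_x,Q_y)$ and has density at most $h^{-d}$ with respect to $P_x\otimes Q_y$. Optimal plans can be chosen measurably in $s$ \cite[Corollary 5.22]{villani2009}, so these laws concatenate to a coupling $\pi\in\Pi_{bc}$. Summing \eqref{eq:centered} over time gives
\[
J_T(s_0;\pi)\le V_T(s_0)+TKHh^\alpha,\qquad\text{while}\qquad \frac{d\pi_{1:t}}{d\beta_{1:t}}\le h^{-dt}\quad(1\le t\le T).
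\]
For $h=R^{-1/d}$, this coupling is feasible for $V^\chi_T(s_0;R^{T-1})$. For $h=\varepsilon^{1/\alpha}$, it satisfies $\KL(\pi\|\beta)\le T\frac d\alpha\ln\frac1\varepsilon$. Both upper bounds follow, and the lower bounds by zero are immediate.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dichotomy}]
Choose $\alpha\in(\alpha_*,\gamma)$, so that $r_P(\alpha)\ge1$. We first find a Finsler metric with $\cL_\alpha F\ge F$, and then show that raising the order makes the inequality strict.

Take $F_\eta$ from Lemma \ref{lem:eigen}, and $(x_\eta,v_\eta)$ with $|v_\eta|=F_\eta(x_\eta,v_\eta)=1$. Let $\phi_\eta$ be a maximizer in Lemma \ref{lem:basic}(3) at this point, normalized by $\int\phi_\eta\,d\lambda=0$. Put $\psi_\eta=P\phi_\eta$. Since $F_\eta\le|\cdot|$, we have $F^*_\eta\ge|\cdot|$. By the Poincar\'e inequality, the $\phi_\eta$ are bounded in $L^2$, so the $\psi_\eta$ are bounded in every $\cC^k$. By \eqref{eq:eigen},
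\[
v_\eta\cdot\nabla\psi_\eta(x_\eta)=\theta_\eta-\eta\ge1-\eta .
\]
The densities $p(x,\cdot)$ are uniformly comparable, so $\|F_\eta^*(\nabla\phi_\eta)\|_{\alpha',x}\le K$ for all $x$. Lemma \ref{lem:basic}(3) and \eqref{eq:eigen} then give, with $K$ independent of $\eta$,
\begin{equation}\label{eq:psi}
|v\cdot\nabla\psi_\eta(x)|\le K\cL_\alpha F_\eta(x,v)\le KF_\eta(x,v)\quad\text{for all }(x,v).
\end{equation}
Along a sequence $\eta_k\to0$, the metrics $F_k:=F_{\eta_k}$ converge uniformly on $\{|v|=1\}$ to a continuous field of seminorms $F$. We may also assume that $\psi_{\eta_k}$ converges in $\cC^1$. Its limit $\psi$ is smooth and nonconstant.

Let $\cA$ be the set of $\cC^1$-limits of sequences $(g_k)$ in $\cC^1(\cX)$ with $\sup_k\|F_k^*(\nabla g_k)\|_\infty<\infty$. It contains the constants and is closed under sums and products. It contains $\psi$ by \eqref{eq:psi}. It is invariant under $P$, because
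\[
|v\cdot\nabla Pg_k(x)|\le\|F_k^*(\nabla g_k)\|_\infty\,\cL_\alpha F_k(x,v)\le(K_0+1)\,\|F_k^*(\nabla g_k)\|_\infty\,F_k(x,v).
\]
Thus $\cA\supseteq\cA_P(\psi)$. Every $g\in\cA$ satisfies $|v\cdot\nabla g(x)|\le K_gF(x,v)$ for some constant $K_g$. By Assumption \ref{assum:factor}, $F(x,v)>0$ whenever $v\ne0$. So $F$ is a Finsler metric, and $F_k/F\to1$ uniformly. Passing to the limit in \eqref{eq:eigen} gives $\cL_\alpha F\ge F$.

We now claim that $\cL_\gamma F>\cL_\alpha F$ on $\{|v|=1\}$. By continuity and compactness, this implies \eqref{eq:expand}. Suppose instead that both sides equal $\ell$ at some $(x,v)$ with $|v|=1$. Note that $\ell>0$. Let $\phi$ be a maximizer in Lemma \ref{lem:basic}(3) for the order $\alpha$. Since $\gamma'<\alpha'$, the same lemma for the order $\gamma$ gives
\[
\ell=v\cdot\nabla P\phi(x)\le\ell\,\|F^*(\nabla\phi)\|_{\gamma',x}\le\ell\,\|F^*(\nabla\phi)\|_{\alpha',x}\le\ell .
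\]
Equality in Jensen's inequality forces $F^*(\nabla\phi)=1$ almost everywhere. In particular, $\phi$ is Lipschitz.

For $\delta>0$, let $\phi_\delta=\min\{\phi,\max\phi-\delta\}$ and $b=P_x(\phi>\max\phi-\delta)$. Then $b>0$ and $\|F^*(\nabla\phi_\delta)\|_{\alpha',x}\le(1-b)^{1/\alpha'}$. Also $\int|\phi-\phi_\delta|\,dP_x\le\delta b$ and $|\nabla_xp|\le Kp$. Therefore
\[
\ell-K\delta b\le v\cdot\nabla P\phi_\delta(x)\le\ell(1-b)^{1/\alpha'}\le\ell-\ell b/\alpha'.
\]
It follows that $\ell\le K\alpha'\delta$ for every $\delta>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amplify}]
Let $F$ satisfy \eqref{eq:expand}, and let $b=\min_{x,|v|=1/4}F(x,v)^\gamma$. Define $\Psi(x,y)=\min\{b,F(x,v)^\gamma\}$, where $v$ is a shortest vector with $y=x+v$. This function is continuous and comparable to $\rho^\gamma$. By Lemma \ref{lem:linear} and \eqref{eq:expand}, there is $\theta<1$ such that $\Psi\le\theta\,\cT[\Psi]$ near the diagonal. Away from the diagonal, $c_0$ is bounded below. Hence
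\[
\Psi\le\theta\,\cT[\Psi]+Kc_0\quad\text{on }\cS .
\]
Under any $\pi\in\Pi_{bc}$, we have $\cT[\Psi](s_t)\le\E_\pi[\Psi(s_{t+1})\,|\,s_{0:t}]$. Thus $\E_\pi\Psi(s_t)\le\theta\,\E_\pi\Psi(s_{t+1})+K\,\E_\pi c_0(s_t)$. Iterating $m$ times proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\pi\in\Pi_{bc}$ and $0\le m<T$. Put $n=T-m$ and $\bar\rho=\frac1n\sum_{t=1}^n\E_\pi\rho(s_t)$. Summing Lemma \ref{lem:amplify} over $t=1,\dots,n$ and using Jensen's inequality, we get
\begin{equation}\label{eq:key}
J_T(s_0;\pi)\ge n\big(\bar\rho^{\,\gamma}/K-\theta^m\big).
\end{equation}

(a) At each state and time, select the first optimal permutation for the empirical problem in the recursion for $V^B$, and take the mean of the resulting plan. These means concatenate to a coupling $\pi\in\Pi_{bc}$ with $J_T(s_0;\pi)=V^B_T(s_0)$. From the state $(x,y)$, the expected distance after one step is at least $\E W_1(\hat P_x,\hat Q_y)$. Let $\hat P'_x$ be an independent copy of $\hat P_x$. The triangle inequality, convexity of $W_1$, and Lemmas \ref{lem:moser} and \ref{lem:matching} give
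\[
2\,\E W_1(\hat P_x,\hat Q_y)\ge\E W_1(\hat P_x,\hat P'_x)\ge\E W_1(\hat P_x,P_x)\ge h_B/K .
\]
So $\bar\rho\ge h_B/K$. Take $m=\lfloor T/2\rfloor$ in \eqref{eq:key}. Once $T\ge K\ln B$, the term $\theta^m$ is at most half of the other term, and (a) follows.

(b) The transition densities are bounded, so $\int e^{-\rho/b}\,d(P_x\otimes P_y)\le Kb^d$ for all $b>0$ and all $x,y$. Apply the Donsker--Varadhan inequality to the function $-\sum_{t=1}^n\rho(s_t)/\bar\rho$, and condition successively under $\beta$. This yields
\begin{equation}\label{eq:KL}
\KL(\pi_{1:n}\|\beta_{1:n})\ge-n-n\ln(K\bar\rho^{\,d})\ge n\Big(d\ln\frac1{\bar\rho}-K\Big).
\end{equation}
If $\bar\rho=0$, the divergence is infinite. Let $m\ge1$, and let $\pi$ be feasible for $V^\chi_T(s_0;R^{T-1})$. By Jensen's inequality, the left side of \eqref{eq:KL} is at most $(T-1)\ln R$. Hence $\bar\rho\ge R^{-(T-1)/(dn)}/K$. Insert this into \eqref{eq:key} and divide by $T$. Let $T\to\infty$, and then $m\to\infty$.

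(c) We have $\KL(\pi\|\beta)\ge\KL(\pi_{1:n}\|\beta_{1:n})$. Writing $\bar\rho=\varepsilon^{1/\gamma}b$ in \eqref{eq:key} and \eqref{eq:KL}, we obtain
\[
J_T(s_0;\pi)+\varepsilon\KL(\pi\|\beta)\ge n\Big(\frac d\gamma\,\varepsilon\ln\frac1\varepsilon+\varepsilon\Big(\frac{b^\gamma}K-d\ln b-K\Big)-\theta^m\Big).
\]
The inner bracket is bounded below over $b>0$. Take the same limits as in (b).

(d) Suppose $\sup_T[V_T]_\alpha<\infty$ for some $\alpha\in(\gamma,2]$. As in the proof of Theorem \ref{thm:reg}(b), $V_T\le K\rho^\alpha$. Use Lemma \ref{lem:amplify} at an arbitrary initial state, with $t=0$ and $m=T$. It gives $\rho^\gamma\le K(\theta^T+c_0+V_T)$. Letting $T\to\infty$, we find $\rho^\gamma\le K\rho^\alpha$, which fails near the diagonal.

Finally, $c_0\ge4\rho^2$. So for $\gamma=2$ and any kernel, \eqref{eq:key} holds without the term $\theta^m$. The arguments above then apply at each $T\ge2$, with $m=0$ in (a) and (c), and $m=1$ in (b).
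\end{proof}

\section{Proofs of results in Section \ref{sec:kernels}}
\begin{proof}[Proof of Proposition \ref{prop:generic}]
For $m\ge1$, the set $\cK_m=\{\psi:\ \|\psi\|_\infty+[\psi]_2\le m,\ \osc\psi\ge1\}$ is compact in $\cC^1(\cX)$. Let $\cO_m$ be the set of kernels for which the spanning condition holds for all $\psi\in\cK_m$ and all $x$. Every nonconstant smooth function is a multiple of an element of some $\cK_m$. By Baire's theorem, it suffices to show that each $\cO_m$ is open and dense.

Let $P\in\cO_m$. For each $(\psi,x,v)$ with $\psi\in\cK_m$ and $|v|=1$, some finite expression $g$ in $P$ and $\psi$ has $v\cdot\nabla g(x)\ne0$. For a fixed expression, this quantity is continuous in $(P,\psi,x,v)$. Since the triples $(\psi,x,v)$ form a compact set, $\cO_m$ is open.

For density, fix a smooth kernel $P$. Let $\cE$ be the space of real trigonometric polynomials with frequencies in $\{-D,\dots,D\}^d$, and let $S$ be the orthogonal projection onto $\cE$. Choose $D\ge2$ so large that $SPS$ is a smooth kernel close to $P$, and that $S\psi$ is nonconstant for all $\psi\in\cK_m$. The latter is possible by compactness. Every linear map $L:\cE\to\cE$ with $L1=1$ that is close enough to $SP|_{\cE}$ defines a smooth kernel $LS$ close to $P$.

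We first perturb $L$ so that its eigenvalues are simple and nonzero. Let $e_0=1,e_1,\dots,e_J$ be a complex eigenbasis, with dual basis $\ell_0,\dots,\ell_J$. We next arrange that
\begin{equation}\label{eq:square}
\ell_j\big(S(e_i^2)\big)\ne0\quad\text{for all distinct }i,j\ge1 .
\end{equation}
Replace $L$ by $GLG^{-1}$, where $G$ is invertible and $G1=1$. The quantity in \eqref{eq:square} becomes $\ell_j\big(G^{-1}S((Ge_i)^2)\big)$, a rational function of $G$. It equals one at any complex invertible $G$ with $G1=1$, $Ge_i=\cos2\pi x_1$, and $Ge_j=\cos^22\pi x_1$. So it is nonzero on a dense open set of real $G$. A real $G$ close to the identity therefore achieves \eqref{eq:square} for all pairs at once.

Consider the kernel $P'=LS$ and any $\psi\in\cK_m$. The complex span of $\cA_{P'}(\psi)$ contains $LS\psi$, which is nonconstant. Applying a polynomial in $P'$, we see that it contains some $e_i$ with $i\ge1$. It then contains $LS(e_i^2)$ and, by \eqref{eq:square} and the same argument, every $e_j$. Hence $\cE\subseteq\cA_{P'}(\psi)$. The gradients of functions in $\cE$ span $\R^d$ at every point, so $P'\in\cO_m$.
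\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Write $q=q_a$ and $F_\alpha(x,v)=(\sum_i|v_i|^\alpha)^{1/\alpha}$. Equation \eqref{eq:cont} becomes $\dv_u(pw)=2v\cdot\nabla_up$. For each $b\in\R$, it is solved by
\[
w_i(u)=2v_i\Big(1-\frac b{q(u_i-2x_i)}\Big).
\]
This gives $\cL_\alpha F_\alpha\le2\kappa_a(\alpha)F_\alpha$. Conversely, let $w\in\cW(x,v)$, and let $\bar w_i(u_i)$ be the conditional mean of $w_i$ given $u_i$ under $P^a_x$. Integrating the equation over the other coordinates gives $(q\bar w_i)'=2v_iq'$, where $q$ is evaluated at $u_i-2x_i$. So $\bar w_i=2v_i-b_i/q$ for a constant $b_i$. By Jensen's inequality, $\|w_i\|_{\alpha,x}\ge2|v_i|\kappa_a(\alpha)$. Hence
\begin{equation}\label{eq:exact}
\cL_\alpha F_\alpha=2\kappa_a(\alpha)F_\alpha .
\end{equation}
The comparison argument after \eqref{eq:expand} works for any constant $\Theta$. It gives $r_{P^a}(\alpha)=2\kappa_a(\alpha)$.

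The minimum defining $\kappa_a(\alpha)$ is attained at some $b\in[1-a,1+a]$. Thus $\kappa_a(\alpha)$ is continuous in $(a,\alpha)$. For such $b$, the function $|1-b/q|$ is nonconstant, so $\kappa_a$ is strictly increasing in $\alpha$. Therefore $2\kappa_a(\gamma)>1$ for $\gamma\in(\alpha_*,2]$, and (a) follows from \eqref{eq:exact}.

At the endpoints,
\[
\kappa_a(1)=\min_b\int_0^1|q-b|\,du=\frac{2a}\pi,\qquad
\kappa_a(2)^2=1-\Big(\int_0^1\frac{du}q\Big)^{-1}=1-\sqrt{1-a^2}.
\]
So $2\kappa_a(2)\le1$ exactly when $a\le\sqrt7/4$, and $2\kappa_a(1)\ge1$ exactly when $a\ge\pi/4$. For fixed $\alpha\in(1,2)$, the number $2\kappa_a(\alpha)$ is below one at $a=\sqrt7/4$ and above one at $a=\pi/4$. It equals one at some intermediate $a$. This proves (b).

By Lemma \ref{lem:basic}(1), a strict inequality $\cL_\alpha F_\alpha<F_\alpha$ or $\cL_\gamma F_\gamma>F_\gamma$ on $\{|v|=1\}$ persists for kernels near $P^a$. The first is available for $1<\alpha<\alpha_*(P^a)$ and keeps $\alpha$ admissible. The second is available for $\alpha_*(P^a)<\gamma\le2$ and keeps $\gamma$ inadmissible. This proves (c).
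\end{proof}

\section{Auxiliary results}
\subsection{Change of marginals}
\begin{lemma}\label{lem:TV}
For continuous $f:\cS\to\R$, let $\OT_f(m,n)=\min_{\pi\in\Pi(m,n)}\int f\,d\pi$ and $\omega_1(f)=\sup_{x,x',y}|f(x,y)-f(x',y)|$. Then
\[
|\OT_f(m,n)-\OT_f(m',n)|\le\omega_1(f)\TV(m,m').
\]
The analogous bound holds in the second variable.
\end{lemma}
\begin{proof}
Glue an optimal pair $(X,Y)$ for $(m,n)$ to a pair $(X,X')$ with $X'\sim m'$ and $\mathbb P(X\ne X')=\TV(m,m')$. Use $(X',Y)$ as a coupling of $m'$ and $n$. Then exchange $m$ and $m'$.
\end{proof}

\begin{lemma}[Moser \cite{moser1965}]\label{lem:moser}
For a smooth kernel $P$, there are diffeomorphisms $\Phi_x$ of $\cX$ with $(\Phi_x)_\#\lambda=P_x$, such that $\Phi_x(u)$ and $\Phi_x^{-1}(u)$ are smooth in $(x,u)$. In particular, their derivatives are bounded uniformly in $x$.
\end{lemma}
One may take the time-one flow of the field $-\nabla\Delta^{-1}(p(x,\cdot)-1)/(1-t+tp(x,\cdot))$.

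\subsection{Random matching}
\begin{lemma}\label{lem:matching}
If $\hat\lambda_B$ is the empirical measure of $B\ge2$ independent uniform points of $\cX$, then
\[
h_B/K\le\E W_1(\hat\lambda_B,\lambda)\le\big(\E W_2^2(\hat\lambda_B,\lambda)\big)^{1/2}\le Kh_B .
\]
\end{lemma}
On the unit cube these are the classical matching rates; see \cite{AKT1984} for $d=2$ and \cite{ledoux2017} for an account of all dimensions. The upper bound passes to the torus through the quotient map. The lower bound passes through the folding map $x\mapsto(2\,\mathrm{dist}(x_i,\mathbb Z))_{i\le d}$. Both maps are Lipschitz and preserve the uniform distribution.

\subsection{Second differences}
\begin{lemma}\label{lem:zygmund}
Let $\alpha\in(1,2]$. If $f:\cS\to\R$ is Lipschitz and $|f(s+z)+f(s-z)-2f(s)|\le A|z|^\alpha$ for all $s$ and $z$, then $[f]_\alpha\le K([f]_1+A)$.
\end{lemma}
For $\alpha<2$, this is the characterization of H\"older spaces in \cite[Chapter V, Section 4]{stein1970}, applied to the periodic extension of $f-f(0)$. For $\alpha=2$, the Hessians of the mollifications of $f$ are bounded by $A$.

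\end{document}
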